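\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Nor}{\mathcal N}
\newcommand{\dF}{d_{\mathrm{FR}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Fr\'echet Means of Concentrated Gaussians on the Full Fisher--Rao Manifold:\\ Collapse, Poisson Condensation, and Minimax Risk}
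\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Fr\'echet means of $d$-variate Gaussians $\Nor(X,\eps^2C)$ as $\eps\to0$, in the full Fisher--Rao manifold where mean and covariance are both free. For $d\ge2$ and any fixed family of at least three marks whose means are in general position, the mean of every barycenter collapses onto the mean of a single mark. In particular, three Gaussians with a common covariance can have three distinct barycenters. We then take $d\ge3$ and a Poisson number of independent marks, with mean count $m\to\infty$. We assume that $X$ has a smooth decaying density given $C$, that $C$ lies in a compact set, and that an explicit logarithmic potential has a unique nondegenerate minimizer. Put $R=\log(1/\eps)$. The population barycenter has covariance of order $\eps^{2-4/d}$. If the density is positive at the minimizer and $m$ is at most polynomial in $R$, collapse disappears at the scale $m\asymp R^{d/(d-2)}$, and we find its limiting probability throughout the critical window. If $\log m/R\to\alpha$, the minimax mean-square error over translates of the mark law, divided by the Fr\'echet variance, tends to $(1-2/d-\alpha/2)_+^2$. A vanishing relative error therefore requires a count exponential in the Fr\'echet standard deviation, whereas any diverging count suffices on the Hadamard Gaussian submodels. The empirical barycenter has $d/(d-1)$ times this limiting risk, and an explicit inflation of its covariance attains the minimax value.
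\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that each node of a spatial network reports a Gaussian distribution on $\R^d$, and that the reports in a window are summarized by their Fisher--Rao barycenter. Ghatak \cite{ghatak} analyzed this procedure for Poisson-distributed nodes on two manifolds: all univariate Gaussians, and multivariate Gaussians with a fixed mean. Both are Hadamard manifolds. Their barycenters are unique, and the mean-square error is at most the Fr\'echet variance times
\[
 H(m)=\EE[N^{-1}\mid N>0]\sim 1/m,\qquad N\sim\operatorname{Poisson}(m).
\]
This bound follows by combining the fixed-sample estimate of \cite{legouic} with \cite[Theorem~3.1]{ghatak}.

Multivariate reports with different means fall under neither model, and \cite[Section~9]{ghatak} leaves them aside. A common covariance does not remove the difficulty, because the barycenter then has a different covariance from the marks \cite[Proposition~7.1]{ghatak}. Two questions arise. Which Gaussian is the barycenter? How many marks are needed to estimate it?

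We answer both questions when the marks are narrow compared with the spread of their means. The answers have no counterpart on the Hadamard submodels, for the following reason. Let a mark have width $\eps=e^{-R}$, and let a candidate have width $\eps e^s$ with $0<s<R$. If their means are at distance of order one, half the squared distance between them is about $ds^2+4R(R-s)$. If their means coincide, it is about $ds^2$. The candidate thus gains an amount of order $R^2$ by sitting on a mark, and only an amount of order $R$ per mark by being centrally placed.

\paragraph{Relation to existing theory.}
Barycenters in nonpositive curvature are treated in \cite{sturm,legouic}. Under a positive upper curvature bound, uniqueness holds for laws supported in a sufficiently small ball \cite{afsari}. Boukhateb, Brunel and Stromme \cite{bbs} and Sch\"otz \cite{schoetz} recently obtained $1/n$ risk bounds on all balls of radius less than $\pi/(2\sqrt\kappa)$ in CAT$(\kappa)$ spaces. The full Gaussian manifold has curvature of both signs for $d\ge2$ \cite{skovgaard}, with exact range $[-1,2/7]$ \cite{cortes}. Our marks are at mutual distance of order $R\to\infty$, so these results do not apply. Nonuniqueness and slow convergence of Fr\'echet means are known on compact manifolds \cite{eltzner,lytchak}. The slow convergence found here already occurs for normally distributed means and a common covariance.

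Eriksen \cite{eriksen} expressed Gaussian geodesics through a matrix exponential, and Kobayashi \cite{kobayashi} explained the formula by a Riemannian submersion from a symmetric space. That submersion is our starting point. Special cases, bounds and numerical schemes for distances and centers appear in \cite{pinele,nielsen}. One summand of our limiting potential is the objective function of Tyler's scatter estimator \cite{tyler}. We know of no earlier description of full Fisher--Rao barycenters in the regime considered here.

The main results, all for fixed $d$ and $\eps\to0$, are the following.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.4em]
\item Let $d\ge2$, and fix $n\ge3$ marks whose means are in general position. The mean of every barycenter approaches the mean of one mark. We determine the covariance exponents and, for $n\ge d+2$, a criterion that the selected mark must minimize (Theorem~\ref{thm:collapse}).

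\item Let $d\ge3$, and let the mark law satisfy the smoothness and decay condition (A) below. Population barycenters have covariance of order $\eps^{2-4/d}$. Their limiting location and shape minimize an explicit logarithmic potential (Theorem~\ref{thm:population}).

\item Assume also that this potential has a unique nondegenerate minimizer, which is condition (B), and that the density is positive there. For mean count $m\sim\tau R^{d/(d-2)}$, the probability of collapse tends to $1-\exp(-c_*\tau^{-(d-2)/2})$, with $c_*$ explicit (Theorem~\ref{thm:condensation}).

\item Under (A) and (B), we find the limiting ratio of risk to Fr\'echet variance whenever $m\to\infty$ and $\log m/R$ has a finite limit. We do this for the empirical barycenter and for the best estimator over translates of the mark law. The ratio vanishes only when $m\ge\eps^{-(2-4/d)+o(1)}$ (Theorem~\ref{thm:risk}).
\end{enumerate}

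All results concern global minimizers for the true Fisher--Rao distance. No closed form for that distance is needed.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:distance} proves the distance estimates. Fixed samples and population barycenters are treated in Sections~\ref{sec:collapse} and~\ref{sec:population}. Sections~\ref{sec:condensation} and~\ref{sec:risk} concern Poisson sampling. Section~\ref{sec:example} evaluates the constants in an example, and Section~\ref{sec:discussion} states the limitations. Two sampling lemmas are proved in the appendix.

\section{Gaussian barycenters and the marked Poisson model}
\label{sec:model}

\subsection{Fr\'echet means on the full manifold}

Write $|v|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$. The nondegenerate Gaussians $\Nor(\mu,\Sigma)$ on $\R^d$ carry the Fisher--Rao line element
\begin{equation}
\label{eq:metric}
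 |\mathrm d\mu|_\Sigma^2+\tfrac12\tr\bigl[(\Sigma^{-1}\mathrm d\Sigma)^2\bigr].
\end{equation}
Invertible affine maps act transitively by isometries, so the distance $\dF$ is complete. A \emph{barycenter} of a law $Q$ with finite second moment is a global minimizer of
\[
 F(p)=\int\dF^2(p,p')\,Q(\mathrm dp').
\]
The barycenters form a nonempty compact set. The value $\min F$ is the \emph{Fr\'echet variance}.

Throughout, $0<\eps<1$ and $R=\log(1/\eps)$. For a candidate $\Nor(\mu,S)$, denote the eigenvalues of $S$ by $\eps^2e^{2s_1}\ge\dots\ge\eps^2e^{2s_d}$, with orthonormal eigenvectors $v_1,\dots,v_d$. We also write
\begin{equation}
\label{eq:candidate}
 S=\eps^2e^{2s}T,\qquad s=\frac1d\sum_ks_k,\qquad\det T=1,
\end{equation}
and call $T$ the \emph{shape}. The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $\eps$ or, from Section~\ref{sec:population} on, on the sample size.

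\subsection{Poisson sampling of concentrated marks}

Consider an independently marked Poisson process in a bounded window, with count $N\sim\operatorname{Poisson}(m)$. Given $N=n$, the marks are independent draws from the window-averaged mark law \cite[Proposition~2.1]{ghatak}. We take this to be the law of
\[
 P=\Nor(X,\eps^2C),
\]
where the law of $(X,C)$ does not depend on $\eps$ or $m$. Sections~\ref{sec:population}--\ref{sec:risk} use the following condition.

\begin{enumerate}[label=\textbf{(A)},leftmargin=2.6em]
\item The dimension is $d\ge3$, and $C$ lies in a compact set of positive-definite matrices. Given $C$, the vector $X$ has a twice continuously differentiable density $f(\cdot\mid C)$. This density and its first two derivatives are bounded by $K(1+|x|)^{-d-2}$, and $\EE|\nabla_x\log f(X\mid C)|^2<\infty$.
\end{enumerate}

Let $f$ be the marginal density of $X$. For $\mu\in\R^d$ and a shape $T$, define the potential
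\begin{equation}
\label{eq:Psi}
 \Psi(\mu,T)=\EE\Bigl[\log|X-\mu|_T+\Bigl(1-\frac2d\Bigr)\log|X-\mu|_C\Bigr].
\end{equation}
We use $(\mu,\log T)$ as Euclidean coordinates for $\xi=(\mu,T)$. Sections~\ref{sec:condensation} and~\ref{sec:risk} need one further condition.

\begin{enumerate}[label=\textbf{(B)},leftmargin=2.6em]
\item The function $\Psi$ has a unique minimizer $\xi_*=(\mu_*,T_*)$, and its Hessian there is positive definite.
\end{enumerate}

Let $b_\eps=\Nor(\mu_\eps,S_\eps)$ be any population barycenter, and let $V_\eps$ be the Fr\'echet variance. On $\{N>0\}$, let $\widehat b=\Nor(\widehat\mu,\widehat S)$ be the empirical barycenter that comes first in lexicographic order. This choice is measurable and commutes with translations of $\R^d$.

\section{Distance estimates}
\label{sec:distance}

\subsection{A variational formula and a global lower bound}

We first put Kobayashi's submersion \cite{kobayashi} in a form suited to estimates. Let $\sigma_1(M)\ge\dots\ge\sigma_d(M)$ denote the singular values of $M$.

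\begin{proposition}[Variational formula]
\label{prop:formula}
Let $S=A_0A_0^\top$ and $\Sigma=A_1A_1^\top$ be positive definite, with $A_0,A_1$ square. For a skew-symmetric matrix $Z$, put
\[
 M_Z=\tfrac12A_0^{-1}\bigl(S+\Sigma+\tfrac12\delta\delta^\top+Z\bigr)A_1^{-\top}.
\]
All singular values of $M_Z$ are at least one, and
\begin{equation}
\label{eq:formula}
 \tfrac12\dF^2\bigl(\Nor(\mu,S),\Nor(\mu+\delta,\Sigma)\bigr)=\min_Z\sum_{i=1}^d\arcosh^2\sigma_i(M_Z).
\end{equation}
\end{proposition}

\begin{proof}
Let $J$ be the block antidiagonal matrix with blocks $I_d,1,I_d$. Let $\mathcal X$ be the set of positive-definite $G$ with $GJG=J$, with line element $\frac14\tr[(G^{-1}\mathrm dG)^2]$. It is the fixed set of the isometry $G\mapsto JG^{-1}J$, so it is geodesically convex in the positive-definite cone. By uniqueness of the block Cholesky factorization, every $G\in\mathcal X$ equals $gg^\top$ with
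\[
 g=g(\mu,A,Z)=
 \begin{pmatrix}I&\mu&-\frac12\mu\mu^\top-Z\\0&1&-\mu^\top\\0&0&I\end{pmatrix}
 \begin{pmatrix}A&0&0\\0&1&0\\0&0&A^{-\top}\end{pmatrix},
\]
for unique $\mu$, $AA^\top$ and skew-symmetric $Z$. The line element equals $\frac14\|g^{-1}\mathrm dg+(g^{-1}\mathrm dg)^\top\|_{\mathrm F}^2$. Multiplying out gives \eqref{eq:metric} at $\Nor(\mu,AA^\top)$, plus
\[
 \tfrac12\bigl\|A^{-1}\bigl(\mathrm dZ-\tfrac12(\mu\,\mathrm d\mu^\top-\mathrm d\mu\,\mu^\top)\bigr)A^{-\top}\bigr\|_{\mathrm F}^2.
\]
Forgetting $Z$ therefore does not increase length, and every path of Gaussians has a lift of equal length from any initial lift. Translate so that $\mu=0$. The distance formula in the positive-definite cone gives
\[
 \dF^2=\min_Z\|Y\|_{\mathrm F}^2,\qquad Y=\tfrac12\log(h^\top h),\qquad h=g(0,A_0,0)^{-1}g(\delta,A_1,Z).
\]

Write $h=Oe^Y$ with $O$ orthogonal. Since $h$ preserves $J$, the matrix $O$ commutes with $J$ and $Y$ anticommutes with it. The $(-1)$-eigenspace of $J$ is $\{(v,0,-v)\}$. Let $\lambda_1^2,\dots,\lambda_d^2$ be the eigenvalues of $Y^2$ on this space. Then $\|Y\|_{\mathrm F}^2=2\sum\lambda_i^2$, and the compression of $h$ to this space has singular values $\cosh\lambda_i$. In terms of blocks, the compression is $\frac12(h_{11}-h_{13}-h_{31}+h_{33})=M_Z$.
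\end{proof}

For positive-definite $G$ and skew-symmetric $Z$ we shall use the identity
\begin{equation}
\label{eq:det}
 \det(G+Z)=\det G\,\prod_j(1+\nu_j^2),
\end{equation}
where $\pm\mathrm i\nu_j$ are the pairs of nonzero eigenvalues of $G^{-1/2}ZG^{-1/2}$. The equality case of the next lemma is a known special value of the distance; see \cite{pinele}.

\begin{lemma}[One-coordinate bound]
\label{lem:coordinate}
Let $S=\diag(a_i^2)$, $\Sigma=\diag(b_i^2)$ and $\lambda_i=\log(a_i/b_i)$, with $a_i,b_i>0$. For every $k$,
\begin{align}
\label{eq:coordinate}
 \tfrac12\dF^2\bigl(\Nor(\mu,S),\Nor(\mu+\delta,\Sigma)\bigr)
 &\ge\sum_{i\ne k}\lambda_i^2+\arcosh^2\Bigl(\cosh\lambda_k+\frac{\delta_k^2}{4a_kb_k}\Bigr)\\
\label{eq:gain}
 &\ge\sum_i\lambda_i^2+2\log\Bigl(1+\frac{\delta_k^2}{2a_k^2+2b_k^2}\Bigr).
\end{align}
Equality holds in \eqref{eq:coordinate} if $\delta_i=0$ for all $i\ne k$.
\end{lemma}

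\begin{proof}
Take $A_0,A_1$ diagonal. Put $c_i=\cosh\lambda_i$ for $i\ne k$, and $c_k=\cosh\lambda_k+\delta_k^2/(4a_kb_k)$. By \eqref{eq:det}, the principal minor of $M_Z$ on an index set $\mathcal I$ is at least
\[
 \Bigl(1+\sum_{i\in\mathcal I}\frac{\delta_i^2}{2a_i^2+2b_i^2}\Bigr)\prod_{i\in\mathcal I}\cosh\lambda_i\ \ge\ \prod_{i\in\mathcal I}c_i.
\]
A minor of order $l$ is at most the product of the $l$ largest singular values. Hence $(\log\sigma_i(M_Z))$ weakly majorizes $(\log c_i)$. The function $y\mapsto\arcosh^2(e^y)$ has derivative $2\lambda\coth\lambda$, where $\cosh\lambda=e^y$. It is therefore convex on $[0,\infty)$, with slope at least two. Weak majorization \cite[Chapter~II]{bhatia} gives \eqref{eq:coordinate}, and the slope bound gives \eqref{eq:gain}. In the stated equality case, $M_0=\diag(c_i)$.
\end{proof}

For a scalar or vector $v$, and for $\rho\ge0$, set
\[
 \rho(v)=\log_+(|v|/\eps),\qquad \Gamma(\rho,s)=4\rho(\rho-s)_+.
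\]
For a given candidate, define
\[
 \Lambda_k(\rho)=\Bigl[\sum_is_i^2+\Gamma(\rho,s_k)\Bigr]^{1/2}
 =\Bigl[\sum_{i\ne k}s_i^2+\max\{|s_k|,2\rho-s_k\}^2\Bigr]^{1/2}.
\]
This function is nondecreasing and $2$-Lipschitz in $\rho$. It is also nondecreasing in $k$.

\begin{corollary}[Bounds up to a constant]
\label{cor:coarse}
Let $C$ range over a compact set of positive-definite matrices. Uniformly in $\eps$, $S$ and $\delta$, the distance between $\Nor(\mu,S)$ and $\Nor(\mu+\delta,\eps^2C)$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\dF/\sqrt2\ge\Lambda_k(\rho(\langle\delta,v_k\rangle))-O(1)$ for every $k$;
\item $\dF/\sqrt2\ge\Lambda_1(\rho(\delta))-O(1)$;
\item $\dF/\sqrt2=\Lambda_k(\rho(\delta))+O(1)$ if $\delta$ is a multiple of $v_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Replacing $C$ by $I$ changes the distance by $O(1)$. Now (i) and (iii) follow from Lemma~\ref{lem:coordinate} and the uniform estimate
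\[
 \arcosh\bigl(\cosh s+v^2/(4\eps^2e^s)\bigr)=\max\{|s|,2\rho(v)-s\}+O(1).
\]
For (ii), choose $k$ with $|\langle\delta,v_k\rangle|\ge|\delta|/\sqrt d$.
\end{proof}

\subsection{The distance between Gaussians with distant means}

Locating a barycenter requires a much smaller error. Let $d\ge2$ and $\delta\ne0$, and let the columns of $U$ be an orthonormal basis of $\delta^\perp$. Denote the eigenvalues of $(U^\top CU)^{-1}U^\top TU$ by $e^{2\beta_1},\dots,e^{2\beta_{d-1}}$. For $S=\eps^2e^{2s}T$ and $\Sigma=\eps^2C$, define
\begin{equation}
\label{eq:D}
 D=\log^2\bigl(\tfrac12|\delta|_S|\delta|_\Sigma\bigr)+\sum_{j=1}^{d-1}(s+\beta_j)^2.
\end{equation}
The sum is half the squared distance between the two marginals on $\R^d/\R\delta$. In particular, $D$ is affine invariant.

\begin{proposition}[Far-field expansion]
\label{prop:far}
Let $C$ and $T$ range over a compact set of positive-definite matrices, and fix $\kappa>0$. Put $q=\frac12|\delta|_S^2$. If $s\ge1$ and $1\le q\le e^{\kappa s}$, then
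\[
 \tfrac12\dF^2\bigl(\Nor(\mu,S),\Nor(\mu+\delta,\Sigma)\bigr)=D+O(s^2/q).
\]
\end{proposition}

\begin{proof}
Both $\dF^2$ and $D$ are $O(s^2)$ when $q$ is bounded. We may therefore assume that $q$, and hence $s$, is large. By affine invariance, take
\[
 S=I,\qquad\delta=\sqrt{2q}\,e_1,\qquad\Sigma^{-1}=e^{2s}LL^\top,\qquad
 L=\begin{pmatrix}k&0\\b&L'\end{pmatrix},
\]
where $k>0$ and $L,L^{-1}$ are bounded. Then $\frac12|\delta|_S|\delta|_\Sigma=kqe^s$. The lower right block of $\Sigma$ is $\Sigma'=e^{-2s}(L'L'^\top)^{-1}$, and its eigenvalues are $e^{-2(s+\beta_j)}$. In Proposition~\ref{prop:formula} we have
\[
 M_Z=\tfrac12e^sW,\qquad W=(G+Z)L,\qquad G=I+\Sigma+qe_1e_1^\top.
\]
Let $\mathcal E(Z)$ be the sum in \eqref{eq:formula}.

\emph{Size of a minimizer.}
Put $y_1=\log(\sigma_1(W)/q)$ and $y_i=\log\sigma_i(W)$ for $i\ge2$. The symmetric part of $G+Z$ dominates $I+qe_1e_1^\top$, so every $y_i\ge-K$. At $Z=0$ all $y_i$ are bounded. With $x=(s+\log q,s,\dots,s)$, we have $\mathcal E(Z)^{1/2}=|x+y|+O(1)$. A minimizer therefore satisfies $|x+y|\le|x|+O(1)$, whence $\langle x,y\rangle\le Ks$. Since $s\le x_i\le(1+\kappa)s$, every $y_i$ is bounded above as well. Thus $\det(G+Z)=O(q)=O(\det G)$. By \eqref{eq:det}, the matrix $G^{-1/2}ZG^{-1/2}$ is bounded. It suffices to consider
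\[
 Z=\begin{pmatrix}0&\sqrt q\,\eta^\top\\-\sqrt q\,\eta&Z'\end{pmatrix},\qquad|\eta|+\|Z'\|\le K.
\]

\emph{Singular values.}
Put $E=|\eta|q^{-1/2}+q^{-1}$. The blocks of $W$ are
\begin{align*}
 W_{11}&=kq(1+O(E)),&W_{12}&=(\sqrt q\,\eta^\top+O(1))L',\\
 W_{21}&=-k\sqrt q\,\eta+O(1),&W_{22}&=(I+\Sigma'+Z')L'.
\end{align*}
From $W_{11}\le\sigma_1(W)\le\|W\|_{\mathrm F}$ we get $\sigma_1(W)=kq(1+O(E))$. The Schur complement of $W_{11}$ is
\[
 W'=W''+O(E),\qquad W''=(I+\Sigma'+\eta\eta^\top+Z')L'.
\]
The matrix $W''$ and its inverse are bounded. Block inversion gives
\[
 W^{-1}=\frac{e_1e_1^\top}{W_{11}}+
 \begin{pmatrix}-W_{12}/W_{11}\\I\end{pmatrix}W'^{-1}
 \begin{pmatrix}-W_{21}/W_{11}&I\end{pmatrix}.
\]
The first term is $O(1/q)$, and the two rectangular factors have singular values $1+O(1/q)$. Hence $\sigma_{j+1}(W)=\sigma_j(W'')+O(E)$ for $j\le d-1$. Since $s$ is large, it follows that
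\begin{equation}
\label{eq:reduction}
 \mathcal E(Z)=\log^2(kqe^s)+\sum_{j=1}^{d-1}\arcosh^2\sigma_j\bigl(\tfrac12e^sW''\bigr)+O(sE).
\end{equation}

\emph{Minimization.}
At $Z=0$, equation \eqref{eq:reduction} gives $\mathcal E(0)=D+O(s/q)$. In general, $\frac12e^sW''$ is exactly the matrix $M_{Z'}$ of the $(d-1)$-variate pair $\Nor(0,I)$, $\Nor(\sqrt2\eta,\Sigma')$. Diagonalize $\Sigma'$, and apply \eqref{eq:formula} and \eqref{eq:gain} with the largest coordinate of $\eta$. The sum in \eqref{eq:reduction} is then at least $\sum_j(s+\beta_j)^2+c|\eta|^2$. Therefore
\[
 \mathcal E(Z)\ge D+c|\eta|^2-Ks\bigl(|\eta|q^{-1/2}+q^{-1}\bigr)\ge D-O(s^2/q).\qedhere
\]
\end{proof}

To display the dependence of $D$ on $R$, fix $\theta\in(0,1)$ and write $s=\theta R+t$. Define
\begin{align*}
 \psi_\theta&=\log|\delta|_T+(1-\theta)\log|\delta|_C,\\
 \varphi&=\log\bigl(\tfrac12|\delta|_C^2\bigr)+\tfrac12\log\det C,\\
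 \chi&=\log^2\bigl(\tfrac12|\delta|_T|\delta|_C\bigr)+\textstyle\sum_j\beta_j^2.
\end{align*}
The cofactor formula and $\det T=1$ give $\sum_j\beta_j=\log(|\delta|_T/|\delta|_C)-\frac12\log\det C$. Expanding the squares in \eqref{eq:D} yields the identity
\begin{equation}
\label{eq:expansion}
 D=c_\theta(C)+2(d\theta-2)Rt+4R\psi_\theta+dt^2-2t\varphi+\chi,
\end{equation}
where $c_\theta(C)=(d\theta^2+4-4\theta)R^2-(4-2\theta)R\log2-\theta R\log\det C$.

\section{Collapse of fixed-sample barycenters}
\label{sec:collapse}

Points of $\R^d$ are in \emph{general position} if every subfamily of at most $d+1$ of them is affinely independent.

\begin{theorem}[Collapse onto one mark]
\label{thm:collapse}
Let $d\ge2$ and $n\ge3$. Fix $x_1,\dots,x_n$ in general position and positive-definite $C_1,\dots,C_n$. Put
\[
 r=\min\{d,n-1\},\qquad\theta=\frac{2(n-1)}{nr}\in(0,1).
\]
Let $\Nor(\mu,S)$ be any barycenter of the equally weighted marks $\Nor(x_i,\eps^2C_i)$. As $\eps\to0$, the following hold.
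\begin{enumerate}[label=(\roman*)]
\item The $r$ largest eigenvalues of $S$ are $\eps^{2-2\theta}e^{O(\sqrt R)}$, and the others are $\eps^2e^{O(\sqrt R)}$. For some index $j$, which may depend on the barycenter,
\[
 |\mu-x_j|=O(\|S\|^{1/2})\le\eps^{1-\theta-o(1)}.
\]
\item If $n\ge d+2$, the shape $T$ stays in a compact set, and every limit point of $(j,T)$ minimizes
\[
 \Psi_j(T)=\sum_{i\ne j}\bigl[\log|x_i-x_j|_T+(1-\theta)\log|x_i-x_j|_{C_i}\bigr]
\]
jointly over indices and shapes.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $4(n-1)/n=2r\theta$. Consider the candidate with mean $x_1$ whose covariance is $\eps^{2-2\theta}I$ on the span of the differences $x_i-x_1$ and $\eps^2I$ on its orthogonal complement. Corollary~\ref{cor:coarse}(iii) gives
\begin{equation}
\label{eq:fixed-upper}
 \tfrac12\min F\le r\theta^2R^2+2r\theta(1-\theta)R^2+O(R)=r\theta(2-\theta)R^2+O(R).
\end{equation}

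It suffices to show that every sequence of barycenters with $\eps\to0$ has a subsequence on which the assertions hold. Pass to a subsequence on which every $v_k$ converges and every $\langle x_i-\mu,v_k\rangle$ converges in $[-\infty,\infty]$. Let $k(i)$ be the largest $k$ for which the latter limit is nonzero, with $k(i)=0$ if there is none. The points with $k(i)\le k$ lie in an affine subspace of dimension $k$, because their differences are orthogonal to the limits of $v_{k+1},\dots,v_d$. For $k<d$ there are thus at most $k+1$ such points. After relabeling so that $k(i)$ is nondecreasing, we have $k(i)\ge\min\{i-1,r\}$.

Apply Corollary~\ref{cor:coarse}(ii) to the first mark, and part (i) with $k=k(i)$ to the others. Put $\bar s=r^{-1}\sum_{k\le r}s_k$ and $\Gamma_1=\Gamma(\rho(x_1-\mu),s_1)$. Minkowski's inequality gives
\begin{align*}
 \bigl(\sqrt{F/2}+O(1)\bigr)^2
 &\ge\sum_ks_k^2+\frac{\Gamma_1}n+\frac{4R}n\sum_{i=2}^n\bigl(R-s_{\min\{i-1,r\}}\bigr)\\
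 &=r\theta(2-\theta)R^2+\sum_{k\le r}(s_k-\theta R)^2+\sum_{k>r}s_k^2\\
 &\qquad+\frac{\Gamma_1}n+\frac{4R(n-1-r)}n(\bar s-s_r).
\end{align*}
The last four terms are nonnegative, so each is $O(R)$ by \eqref{eq:fixed-upper}. This proves the eigenvalue estimates. Since $s_1\sim\theta R$, the bound $\Gamma_1=O(R)$ forces $\rho(x_1-\mu)\le s_1+O(1)$. This proves (i).

Now let $n\ge d+2$, and restore the original labels. Here $r=d$ and $n-1-r\ge1$, so $s-s_d=O(1)$ and $T$ stays in a compact set. For $i\ne j$, Proposition~\ref{prop:far} applies with error $o(1)$. By (i), replacing $x_i-\mu$ by $x_i-x_j$ in \eqref{eq:expansion} also costs $o(1)$. For the remaining mark, \eqref{eq:gain} and simultaneous diagonalization give
\[
 \tfrac12\dF^2\ge ds^2-s\log\det C_j,
\]
with equality up to $O(1)$ if $\mu=x_j$. On summing over the marks, the terms in $Rt$ cancel, because $d\theta+(n-1)(d\theta-2)=0$. Hence
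\[
 \tfrac n2F\ge A_\eps+4R\Psi_j(T)+ndt^2-O(1+|t|)\ge A_\eps+4R\Psi_j(T)-O(1),
\]
where $A_\eps$ does not depend on $j$, $T$ or $t$. For any fixed $j'$ and $T'$, the same calculation shows that $\Nor(x_{j'},\eps^{2-2\theta}T')$ has $\frac n2F=A_\eps+4R\Psi_{j'}(T')+O(1)$. Comparison proves (ii).
\end{proof}

\begin{corollary}[Nonuniqueness with a common covariance]
\label{cor:simplex}
Let $x_1,\dots,x_n$ be the vertices of a regular simplex in $\R^d$, with $3\le n\le d+1$. For all sufficiently small $\eps$, the marks $\Nor(x_i,\eps^2I)$ have at least $n$ barycenters.
\end{corollary}

\begin{proof}
The mean of a barycenter is close to a vertex. The symmetries of the simplex preserve $F$ and act transitively on the vertices.
\end{proof}

\section{The population barycenter}
\label{sec:population}

From now on we assume (A), and put $\theta=2/d$ and $\psi=\psi_\theta$.

\subsection{Localization}

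We localize population and empirical barycenters together. The one-dimensional projections of $X$ have uniformly bounded densities. We can therefore fix $c_0>0$ such that every set
\begin{equation}
\label{eq:bad}
 \{x:|x|>1/c_0\}\cup\{x:|\langle x-\mu,v\rangle|\le c_0\},\qquad\mu\in\R^d,\ |v|=1,
\end{equation}
has probability at most $1/(16d)$. For a sample $X_1,\dots,X_n$, let $j(\mu)$ be the index of a point nearest to $\mu$.

\begin{lemma}[Regular samples]
\label{lem:regular}
With probability tending to one as $n\to\infty$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\max_i|X_i|\le n^2$, $\min_{i\ne j}|X_i-X_j|\ge1/n$, and $n^{-1}\sum_i\log_+^2|X_i|\le K$.
\item Every set \eqref{eq:bad} contains at most $n/(8d)$ sample points.
\item For all $\mu$ and all $h>0$,
\[
 \frac1n\sum_{i\ne j(\mu)}\log_+^2\frac1{|X_i-\mu|}\le K,\qquad
 \frac1n\sum_i\min\Bigl\{1,\frac{h^2}{|X_i-\mu|^2}\Bigr\}\le K\Bigl(h^2+\frac{\log n}n\Bigr).
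\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sampling}. We call such a sample \emph{regular}.

\begin{lemma}[Localization]
\label{lem:local}
There is a compact set that, for all small $\eps$, contains $(\mu,T)$ for every population barycenter and for every barycenter of a regular sample with $n\ge2$. Moreover,
\[
 s=w\theta R+O(\sqrt R),\qquad\tfrac12\min F=4\bigl(w-w^2/d\bigr)R^2+O(R),
\]
where $w=1$ for the population and $w=1-1/n$ for the sample.
\end{lemma}

\begin{proof}
For the upper bound on $\min F$, take $T=I$ and $s=w\theta R$. Let the mean be zero in the population case, and a sample point of norm at most $1/c_0$ in the empirical case. Then $\rho(x-\mu)\le R+\log_+|x|+O(1)$. Corollary~\ref{cor:coarse}(iii) and Minkowski's inequality give
\begin{equation}
\label{eq:local-upper}
 \tfrac12\min F\le4(w-w^2/d)R^2+O(R).
\end{equation}

For the lower bound, consider any candidate. Put $u=s-s_d\ge0$, so that $s_1-s\le(d-1)u$. Let $\nu$ be the law of $X$, or the empirical law of the points with $i\ne j(\mu)$. Call $x$ \emph{bad} if it lies in \eqref{eq:bad} with $v=v_d$, and \emph{good} otherwise. Bad points have $\nu$-mass at most $1/(4d)$.

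A good point satisfies $\rho(\langle x-\mu,v_d\rangle)\ge R-O(1)$ and $\rho(x-\mu)\ge R+\log_+|\mu|-O(1)$. By Corollary~\ref{cor:coarse}(i) and (ii),
\begin{align*}
 \bigl(\dF/\sqrt2+O(1)\bigr)^2
 &\ge ds^2+4R\max\{R-s_d,\ R+\log_+|\mu|-s_1\}\\
 &\ge ds^2+4R(R-s)+2Ru+\tfrac2dR\log_+|\mu|.
\end{align*}
In the second line we averaged the two entries of the maximum with weights $1-\frac1{2d}$ and $\frac1{2d}$. For a bad point, Corollary~\ref{cor:coarse}(ii) and the Lipschitz property of $\Lambda_1$ give
\[
 \Bigl(\dF/\sqrt2+2\log_+\frac1{|x-\mu|}+O(1)\Bigr)^2\ge ds^2+4R(R-s)-4(d-1)Ru.
\]
The added logarithm is bounded in $L^2(\nu)$, uniformly in $\mu$. The omitted sample point satisfies $(\dF/\sqrt2+O(1))^2\ge ds^2$. Averaging and using Minkowski's inequality, we obtain
\begin{align*}
 \bigl(\sqrt{F/2}+O(1)\bigr)^2
 &\ge ds^2+4wR(R-s)+wR\bigl(u+d^{-1}\log_+|\mu|\bigr)\\
 &=4(w-w^2/d)R^2+d(s-w\theta R)^2+wR\bigl(u+d^{-1}\log_+|\mu|\bigr).
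\end{align*}
Comparison with \eqref{eq:local-upper} bounds $u$, $|\mu|$ and $(s-w\theta R)^2/R$ at a barycenter. It also gives the lower bound on $\min F$.
\end{proof}

Fix a product $\Theta=\Theta_1\times\Theta_2$ of closed balls, in the coordinates $(\mu,\log T)$, whose interior contains this compact set. We call a candidate \emph{admissible} if $\xi\in\Theta$ and $t=s-\theta R$ satisfies $|t|\le K(\sqrt R+R/n)$. Here $K$ is large, and the term $R/n$ is absent in the population case. Since $n\to\infty$ in all that follows, admissible candidates satisfy, uniformly,
\[
 t=o(R),\qquad a:=\eps e^s=\eps^{1-\theta+o(1)}.
\]
For these candidates and every fixed $\kappa'$, Proposition~\ref{prop:far} gives
\begin{equation}
\label{eq:pointwise}
 \bigl|\tfrac12\dF^2-D\bigr|\le KR^2a^2/|\delta|^2\qquad\text{if }Ka\le|\delta|\le\eps^{-\kappa'}.
\end{equation}
For all $\delta\ne0$, Corollary~\ref{cor:coarse} and \eqref{eq:D} give
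\begin{equation}
\label{eq:crude}
 \dF^2=O(R^2+\log_+^2|\delta|),\qquad D=O(R^2+\log^2|\delta|).
\end{equation}
The first of these bounds also holds at $\delta=0$.

\subsection{The limiting potential}

Let $g$ be any of $\psi,\varphi,\chi$. Uniformly over $\Theta$ and the range of $C$, the function $g$ and its first two derivatives in $T$ are $O(1+\log^2|\delta|)$. Its gradient in $\delta$ is $O((1+\log^2|\delta|)/|\delta|)$. For $\chi$, this uses the fact that $\sum_j\beta_j^2$ is a smooth function of $(\delta/|\delta|,T,C)$. By (A), the function
\[
 \bar g(\xi)=\EE g(X-\mu,T,C)=\EE\int g(\delta,T,C)f(\delta+\mu\mid C)\,\mathrm d\delta
\]
is twice continuously differentiable. We have $\bar\psi=\Psi$. Put
\begin{equation}
\label{eq:Psi-eps}
 \Psi_\eps=\Psi+\frac{\bar\chi-\bar\varphi^2/d}{4R}.
\end{equation}

\begin{theorem}[Population barycenter]
\label{thm:population}
Assume (A), and let $T_\eps$ be the shape of $S_\eps$. As $\eps\to0$, the pair $(\mu_\eps,T_\eps)$ stays in a compact set, and all its limit points minimize $\Psi$. Moreover,
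\begin{align}
\label{eq:det-S}
 \det S_\eps&=\bigl(\tfrac14+o(1)\bigr)\,\eps^{2d-4}\exp\EE\bigl[4\log|X-\mu_\eps|_C+\log\det C\bigr],\\
\label{eq:variance}
 V_\eps&=8(1-1/d)R^2+O(R).
\end{align}
In particular, every eigenvalue of $S_\eps$ has order $\eps^{2-4/d}$.
\end{theorem}

\begin{proof}
Compactness and \eqref{eq:variance} follow from Lemma~\ref{lem:local}. For an admissible candidate, integrate \eqref{eq:pointwise} with $\kappa'=2$. Since $d\ge3$, the expectation $\EE|X-\mu|^{-2}$ is bounded, so the result is $O(R^2a^2)$. By \eqref{eq:crude}, the regions $|\delta|<Ka$ and $|\delta|>\eps^{-2}$ contribute $O(R^2a^d)$ and $O(R^2\eps^4)$. Completing the square in \eqref{eq:expansion} now gives
\begin{equation}
\label{eq:F-pop}
 \tfrac12F=\EE c_\theta(C)+4R\Psi_\eps(\xi)+d\bigl(t-\bar\varphi(\xi)/d\bigr)^2+O(R^2a^2).
\end{equation}
A barycenter therefore satisfies
\begin{equation}
\label{eq:near-min}
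 \Psi_\eps(\xi)\le\min_\Theta\Psi_\eps+\eps^{2-2\theta-o(1)},\qquad t=\bar\varphi(\xi)/d+o(1).
\end{equation}
Since $\Psi_\eps\to\Psi$ uniformly on $\Theta$, limit points minimize $\Psi$ on $\Theta$. They are global minimizers because $\Theta$ can be taken arbitrarily large. Finally, $\det S=\eps^{2d-4}e^{2dt}$, which gives \eqref{eq:det-S}.
\end{proof}

\section{Condensation under Poisson sampling}
\label{sec:condensation}

A fixed sample collapses onto a mark, while the population barycenter is located by $\Psi$. We now find the count at which collapse ends. Assume (A) and (B).

\subsection{The empirical potential}

The convergence $\Psi_\eps\to\Psi$ on $\Theta$ holds with two derivatives. For small $\eps$, the function $\Psi_\eps$ thus has a unique minimizer $\xi^\circ=(\mu^\circ,T^\circ)$ on $\Theta$. It converges to $\xi_*$, and
\begin{equation}
\label{eq:growth}
 \Psi_\eps(\xi)-\Psi_\eps(\xi^\circ)\ge c|\xi-\xi^\circ|^2,\qquad\xi\in\Theta.
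\end{equation}

Choose a smooth cutoff $0\le\omega_n\le1$ with $|\nabla\omega_n(\delta)|\le K/|\delta|$. Let it equal one for $n^{-3}\le|\delta|\le n^3$, and vanish for $|\delta|\le n^{-3}/2$ and for $|\delta|\ge2n^3$. Define
\[
 g_n(\xi)=\frac1n\sum_i(\omega_ng)(X_i-\mu,T,C_i),\qquad
 \Psi_{\eps,n}=\psi_n+\frac{\chi_n-\varphi_n^2/d}{4R}.
\]
Let $\widetilde D_i$ be the right side of \eqref{eq:expansion} for the $i$th mark, with $\psi,\varphi,\chi$ multiplied by $\omega_n$. Then
\begin{equation}
\label{eq:D-average}
 \frac1n\sum_i\widetilde D_i=A_n+4R\bigl[\Psi_{\eps,n}(\xi)-\Psi_{\eps,n}(\xi^\circ)\bigr]+d\bigl(t-\varphi_n(\xi)/d\bigr)^2,
\end{equation}
where $A_n$ does not depend on the candidate.

\begin{lemma}[Uniform fluctuation bound]
\label{lem:fluct}
With probability tending to one as $n\to\infty$ and $\eps\to0$, every $\xi\in\Theta$ satisfies $|\varphi_n(\xi)|\le K$ and
\[
 \bigl|(\Psi_{\eps,n}-\Psi_\eps)(\xi)-(\Psi_{\eps,n}-\Psi_\eps)(\xi^\circ)\bigr|
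 \le K\log^3n\,\Bigl(\frac{|\xi-\xi^\circ|}{\sqrt n}+\frac1n\Bigr).
\]
\end{lemma}

This lemma is also proved in Appendix~\ref{app:sampling}.

\subsection{The critical window}

Let $\mathsf H=\Psi_{\mu\mu}-\Psi_{\mu T}\Psi_{TT}^{-1}\Psi_{T\mu}$ be the Schur complement in the Hessian at $\xi_*$. Let $|\mathbb B^d|$ be the volume of the unit ball.

\begin{theorem}[Condensation threshold]
\label{thm:condensation}
Assume (A), (B) and $f(\mu_*)>0$. Let $\eps\to0$ and $m\to\infty$, with $\log m=O(\log R)$ and
\[
 m/R^{d/(d-2)}\longrightarrow\tau\in[0,\infty].
\]
For every fixed $\gamma\in(0,1-2/d)$,
\begin{equation}
\label{eq:condensation}
 \PP\Bigl\{\min_{i\le N}|\widehat\mu-X_i|\le\eps^\gamma\Bigm|N>0\Bigr\}
 \longrightarrow1-\exp\bigl(-c_*\tau^{-(d-2)/2}\bigr),
\end{equation}
where
\[
 c_*=\frac{|\mathbb B^d|\,f(\mu_*)\,(2-4/d)^{d/2}}{\sqrt{\det\mathsf H}}.
\]
The limit is read as one for $\tau=0$ and as zero for $\tau=\infty$.
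\end{theorem}

\begin{proof}
Since $\PP\{|N-m|\le m^{2/3}\}\to1$, it suffices to prove the limit for every deterministic sequence $n\sim m$. Work on the events of Lemmas~\ref{lem:regular} and~\ref{lem:fluct}, and let $F_n$ be the empirical Fr\'echet functional. Call the event in \eqref{eq:condensation} \emph{condensation}.

\emph{Expansion of the objective.}
Take an admissible candidate, and put $j=j(\mu)$ and $u=\rho(X_j-\mu)/R$. Then $0\le u\le1+o(1)$. For $i\ne j$ we have $1/(2n)\le|X_i-\mu|\le2n^2$. As $n$ is at most polynomial in $R$, estimate \eqref{eq:pointwise} gives $\frac12\dF^2=\widetilde D_i+O(\eps^c)$ for these marks. The candidate is within distance $o(R)$ of $\Nor(\mu,\eps^{2-2\theta}I)$. For the nearest mark, Corollary~\ref{cor:coarse}(iii) and \eqref{eq:expansion} therefore give
\[
 \tfrac12\dF^2=\bigl[d\theta^2+4u(u-\theta)_++o(1)\bigr]R^2,\qquad
 \widetilde D_j=\bigl[d\theta^2+4(1-\theta)+o(1)\bigr]R^2.
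\]
The bound in Lemma~\ref{lem:fluct} is at most
\[
 \frac{|\xi-\xi^\circ|^2}{\log n}+\frac{K\log^7n}n=o(|\xi-\xi^\circ|^2)+o(R/n).
\]
Put $\mathcal J=n(\frac12F_n-A_n)/(4R^2)$. By \eqref{eq:growth} and \eqref{eq:D-average}, uniformly over admissible candidates,
\begin{align}
\label{eq:J}
 \mathcal J&=(1+o(1))\frac nR\bigl[\Psi_\eps(\xi)-\Psi_\eps(\xi^\circ)\bigr]+\frac{nd}{4R^2}\bigl(t-\varphi_n(\xi)/d\bigr)^2\\
 &\qquad+u(u-\theta)_+-(1-\theta)+o(1).\nonumber
\end{align}
For each $\xi$, an admissible choice of $t$ makes the second term zero.

\emph{Reduction to one sample statistic.}
For $\mu\in\Theta_1$, define the uniformly Lipschitz function
\[
 W_\eps(\mu)=\min_{T\in\Theta_2}\Psi_\eps(\mu,T)-\Psi_\eps(\xi^\circ).
\]
Set $W_\eps=\infty$ outside $\Theta_1$, and put $Y=(n/R)\min_iW_\eps(X_i)$. Fix $\eta\in(0,1-\theta)$.

Suppose that $Y>1-\theta+\eta$. A barycenter with $|\mu-X_j|\le\eps^\gamma$ would have $\mathcal J\ge\eta-o(1)$. The best candidate with $\xi=\xi^\circ$ has $\mathcal J\le o(1)$. Condensation is therefore impossible for small $\eps$.

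Suppose instead that $Y\le1-\theta-\eta$. Placing the mean at the sample point that attains $Y$ shows that
\begin{equation}
\label{eq:J-upper}
 \min\mathcal J\le Y-(1-\theta)+o(1).
\end{equation}
By \eqref{eq:J}, a barycenter has $u(u-\theta)_+\le1-\theta-\eta+o(1)$. Thus $u\le1-\eta'$ for a fixed $\eta'>0$, and $|\mu-X_j|\le\eps^{\eta'}$. The first term of \eqref{eq:J} is then at least $Y-o(1)$. A second use of \eqref{eq:J-upper} gives $u(u-\theta)_+=o(1)$. Hence $|\mu-X_j|\le\eps^{1-\theta-o(1)}$, and condensation occurs for small $\eps$.

\emph{The void probability.}
For fixed $z>0$,
\[
 \PP\{Y>z\}=\bigl(1-\PP\{W_\eps(X)\le zR/n\}\bigr)^n.
\]
By \eqref{eq:growth}, $W_\eps(\mu)\ge c|\mu-\mu^\circ|^2$. Taylor's formula gives
\[
 W_\eps(\mu)=\bigl(\tfrac12+o(1)\bigr)(\mu-\mu^\circ)^\top\mathsf H(\mu-\mu^\circ)
 \qquad(\eps\to0,\ \mu\to\mu_*).
\]
If $\tau>0$, then $R/n\to0$, and continuity of $f$ yields
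\[
 n\,\PP\{W_\eps(X)\le zR/n\}\longrightarrow
 \frac{|\mathbb B^d|f(\mu_*)(2z)^{d/2}}{\sqrt{\det\mathsf H}}\,\tau^{-(d-2)/2}.
\]
If $\tau=0$, the left side is at least $cn\min\{1,R/n\}^{d/2}$, which tends to infinity. Take $z=1-\theta\pm\eta$ and let $\eta\downarrow0$.
\end{proof}

\section{Mean-square risk and sample complexity}
\label{sec:risk}

The end of condensation does not make the estimate accurate in Fisher--Rao distance. To compare all estimators, consider the translation family $(X+y,C)$ with $|y|\le1$. Write $\PP_y$ and $\EE_y$ for the corresponding sampling law and expectation. The target is the barycenter $b_{\eps,y}=\Nor(\mu_\eps+y,S_\eps)$. An \emph{estimator} is any measurable Gaussian-valued function of the observed marks. It may depend on $\eps$, on $m$, and on the law of $(X,C)$.

\begin{theorem}[Empirical and minimax risk]
\label{thm:risk}
Assume (A) and (B). Let $\eps\to0$ and $m\to\infty$, with $\log m/R\to\alpha\in[0,\infty)$. Put
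\[
 \zeta=\Bigl(1-\frac2d-\frac\alpha2\Bigr)_+.
\]
For any choice of population barycenters $b_\eps$,
\begin{align}
\label{eq:risk-empirical}
 V_\eps^{-1}\,\EE\bigl[\dF^2(\widehat b,b_\eps)\bigm|N>0\bigr]&\longrightarrow\frac d{d-1}\,\zeta^2,\\
\label{eq:risk-minimax}
 V_\eps^{-1}\,\inf_{\widetilde b}\sup_{|y|\le1}\EE_y\bigl[\dF^2(\widetilde b,b_{\eps,y})\bigm|N>0\bigr]&\longrightarrow\zeta^2.
\end{align}
The limit in \eqref{eq:risk-minimax} is attained by the following estimator, which uses only the marks:
\begin{equation}
\label{eq:inflated}
 b^\sharp=\Nor\Bigl(\widehat\mu,\ \max\bigl\{1,\bigl(N(\det\widehat S)^{1/d}\bigr)^{-2/d}\bigr\}\,\widehat S\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Moment bounds.}
For every sample size $n\ge1$, the triangle inequality gives
\[
 \dF(\widehat b,b_\eps)\le F_n(\widehat b)^{1/2}+F_n(b_\eps)^{1/2}\le2F_n(b_\eps)^{1/2}.
\]
By Jensen's inequality and \eqref{eq:crude}, its fourth moment is $O(R^4)$, uniformly in $n$. The function $\log\det$ is Lipschitz for $\dF$, so $\dF(b^\sharp,\widehat b)=O(R+\dF(\widehat b,b_\eps))$. Both squared losses, divided by $R^2$, are therefore uniformly integrable. It suffices to prove bounds in probability along deterministic sequences $n\sim m$.

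\emph{Upper bounds.}
Put $a_0=\eps^{1-\theta}$. By Lemma~\ref{lem:local}, $b_\eps$ is within $o(R)$ of $\Nor(\mu_\eps,a_0^2I)$. With probability tending to one, $\widehat b$ is within $o(R)$ of $\Nor(\widehat\mu,a_0^2I)$. The equality case of Lemma~\ref{lem:coordinate} then gives
\begin{equation}
\label{eq:loss}
 \dF(\widehat b,b_\eps)=2\sqrt2\,\log_+\frac{|\widehat\mu-\mu_\eps|}{a_0}+o(R).
\end{equation}
We claim that, with probability tending to one,
\begin{equation}
\label{eq:mean-upper}
 \log_+\frac{|\widehat\mu-\mu_\eps|}{a_0}\le\zeta R+o(R).
\end{equation}
For $\alpha=0$ this follows from boundedness of the means. Let $\alpha>0$, and work on the events of Lemmas~\ref{lem:regular} and~\ref{lem:fluct}. For an admissible candidate, put $h=K(a+n^{-3})$. Every mark satisfies
\[
 \bigl|\tfrac12\dF^2-\widetilde D_i\bigr|\le KR^2\min\{1,h^2/|X_i-\mu|^2\}.
\]
Indeed, \eqref{eq:pointwise} applies when $|X_i-\mu|\ge h$, and both terms are $O(R^2)$ otherwise. By Lemma~\ref{lem:regular}(iii), $\frac12F_n$ differs from \eqref{eq:D-average} by $O(R^2(a^2+n^{-1}\log n))$. Compare the barycenter, with parameters $\widehat\xi$, to the candidate with $\xi=\xi^\circ$ and $t=\varphi_n(\xi^\circ)/d$. Lemma~\ref{lem:fluct} and \eqref{eq:growth} give
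\[
 |\widehat\xi-\xi^\circ|^2\le\eps^{-o(1)}\bigl(n^{-1/2}|\widehat\xi-\xi^\circ|+n^{-1}+a_0^2\bigr).
\]
Thus $|\widehat\mu-\mu^\circ|\le\eps^{-o(1)}(n^{-1/2}+a_0)$. By \eqref{eq:near-min} and \eqref{eq:growth}, we also have
\begin{equation}
\label{eq:pop-mean}
 |\mu_\eps-\mu^\circ|\le\eps^{-o(1)}a_0.
\end{equation}
This proves \eqref{eq:mean-upper}, and hence $\dF^2(\widehat b,b_\eps)\le(8\zeta^2+o(1))R^2$.

The inflation factor in \eqref{eq:inflated} is $\exp(2\theta\zeta R+o(R))$. So $b^\sharp$ is within $o(R)$ of $\Nor(\widehat\mu,a_0^2e^{2\theta\zeta R}I)$. Apply Corollary~\ref{cor:coarse}(iii) with $a_0$ in place of $\eps$, and use \eqref{eq:mean-upper}:
\[
 \tfrac12\dF^2(b^\sharp,b_\eps)\le\bigl(d\theta^2+4-4\theta\bigr)\zeta^2R^2+o(R^2)=4(1-1/d)\zeta^2R^2+o(R^2).
\]
The risk of $b^\sharp$ does not depend on $y$, by translation equivariance. In view of \eqref{eq:variance}, both upper bounds follow.

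\emph{Lower bounds.}
We may assume $\zeta>0$. We use Le Cam's device of indistinguishable shifts. Let $y$ be uniform on the ball of radius $h=1/(R\sqrt n)$. Finite Fisher information bounds the squared Hellinger distance between the laws of $(X+y,C)$ and $(X,C)$ by $K|y|^2$. For $n$ marks, therefore,
\begin{equation}
\label{eq:TV}
 \sup_{|y|\le h}\|\PP_y-\PP_0\|_{\mathrm{TV}}=O(1/R).
\end{equation}
Fix any Gaussian $p=\Nor(\mu,S)$. With probability $1-O(1/R)$ over $y$, uniformly in $p$,
\begin{equation}
\label{eq:miss}
 |\langle\mu_\eps+y-\mu,v_d\rangle|\ge h/R.
\end{equation}
Now let $p$ be the value of an estimator. By Fubini's theorem, the $\PP_0$-probability of \eqref{eq:miss}, averaged over $y$, is $1-o(1)$. By \eqref{eq:TV}, the same is true with $\PP_y$ in place of $\PP_0$.

Put $\rho_0=\log(h/(Ra_0))=\zeta R+o(R)$. On the event \eqref{eq:miss}, apply Corollary~\ref{cor:coarse}(i) with $k=d$, using $a_0$ in place of $\eps$ in the definition of the $s_k$. Since $s_d\le s$,
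\[
 \bigl(\dF(p,b_{\eps,y})/\sqrt2+o(R)\bigr)^2\ge ds^2+4\rho_0(\rho_0-s)\ge4(1-1/d)\rho_0^2.
\]
This proves the lower bound in \eqref{eq:risk-minimax}.

For the empirical barycenter, the $\PP_y$-law of $\widehat\mu-\mu_\eps-y$ does not depend on $y$. Thus \eqref{eq:miss} shows that $\PP_0\{|\widehat\mu-\mu_\eps|\ge h/R\}\to1$. Equation \eqref{eq:loss} gives the lower bound in \eqref{eq:risk-empirical}.
\end{proof}

\begin{remark}
\label{rem:complexity}
In the setting of Theorem~\ref{thm:risk}, the minimax risk is $o(V_\eps)$ exactly when $\alpha\ge2-4/d$. By \eqref{eq:variance}, this condition reads
\[
 \log m\ge\Bigl(\frac{d-2}{\sqrt{2d(d-1)}}-o(1)\Bigr)\sqrt{V_\eps}.
\]
In particular, for $d\ge3$ no bound $K(1+V)^pH(m)$, with $K$ and $p$ independent of the mark law and $V$ its Fr\'echet variance, holds for the empirical barycenter. Ties among population barycenters are not the cause. By \eqref{eq:pop-mean} and Lemma~\ref{lem:local}, any two of them are at distance $o(R)$.
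\end{remark}

\section{An explicit Gaussian specialization}
\label{sec:example}

\begin{proposition}[Normal means and a common covariance]
\label{prop:example}
Let $d\ge3$, $X\sim\Nor(0,I)$ and $C=I$. Then (A) and (B) hold, with
\[
 \mu_*=0,\qquad T_*=I,\qquad\mathsf H=\frac{2(d-1)}{d^2}I,\qquad
 c_*=|\mathbb B^d|\Bigl(\frac{d(d-2)}{2\pi(d-1)}\Bigr)^{d/2}.
\]
\end{proposition}

\begin{proof}
Condition (A) is immediate. By Anderson's inequality \cite{anderson}, translating a centered ellipsoid cannot increase its standard Gaussian measure. Hence $\EE\log|X-\mu|_T$ is minimized at $\mu=0$ for each $T$. The term $\EE\log|X-\mu|$ is minimized only there, because noncentral chi-square laws are strictly stochastically increasing in their noncentrality.

Let $L\ne0$ be symmetric and traceless. The function $z\mapsto\EE\log(X^\top e^{zL}X)$ has derivative $\tr L/d=0$ at zero. Its second derivative is the expectation of a weighted variance of the eigenvalues of $L$, with almost surely positive weights, so it is positive everywhere. This gives $T_*=I$ and $\Psi_{TT}\succ0$. The mixed derivatives vanish by the symmetry $\mu\mapsto-\mu$.

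Finally, $\Delta\log|x|=(d-2)|x|^{-2}$ and $\EE|X|^{-2}=1/(d-2)$. By rotational symmetry, $\EE\log|X-\mu|$ has Hessian $I/d$ at zero. This gives $\mathsf H$, and then $c_*$.
\end{proof}

For $d=3$, let $\gamma_{\mathrm E}$ denote Euler's constant, so that $\EE\log|X|^2=2-\gamma_{\mathrm E}-\log2$. The marks have covariance $\eps^2I$, while their population barycenter has covariance
\[
 S_\eps=\bigl(e^{2-\gamma_{\mathrm E}}\eps/4\bigr)^{2/3}\bigl(I+o(1)\bigr).
\]
At $m\sim\tau R^3$, the probability of condensation tends to $1-\exp(-\sqrt{3/(4\pi\tau)})$. At $m=\eps^{-\alpha}$ with $\alpha>0$, the empirical barycenter has mean-square error $2(\frac23-\alpha)_+^2R^2+o(R^2)$. The correction \eqref{eq:inflated} removes one third of the leading term.

\section{Discussion and limitations}
\label{sec:discussion}

\subsection{Why the dimension matters}

Widening a candidate reduces its distance to a far mark in the one direction that points to that mark. It increases the distance in the other $d-1$ directions. These effects balance at width $\eps^{1-2/d}$, which is polynomially small exactly when $d\ge3$. The location of so narrow a target must be estimated from means whose spread is of order one. The Fisher--Rao loss is logarithmic in the ratio of the sampling error $m^{-1/2}$ to this width. This explains both the slow decay of the risk and the benefit of reporting a larger covariance.

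\subsection{Scope of the results}

All statements are asymptotic in $R=\log(1/\eps)$, with $d$ fixed. The constants in the error terms are not explicit, and we make no numerical claim about moderate separations. The results do not concern the limit $m\to\infty$ at fixed $\eps$.

Theorem~\ref{thm:collapse} includes $d=2$, but the population and Poisson theorems do not. In that dimension the exponent $1-2/d$ vanishes and $|x|^{-2}$ is not locally integrable. Our theorems hold for every population barycenter, and we do not prove that it is unique at positive $\eps$. Marks are independent throughout. The minimax bound concerns estimators based on the marks, so it does not cover information that the node locations might carry about them.

\section{Conclusion}

For concentrated multivariate Gaussians, the full Fisher--Rao barycenter behaves differently from its univariate and fixed-mean counterparts. With a fixed number $n\ge3$ of marks in general position, it selects the mean of one of them. For $d\ge3$, under (A), (B) and positivity of the density at $\mu_*$, this selection persists under Poisson sampling up to counts of order $R^{d/(d-2)}$. Under (A) and (B), an error that is negligible relative to the Fr\'echet variance requires $\eps^{-(2-4/d)+o(1)}$ marks in the minimax sense. Below that exponent, inflating the covariance improves the leading risk of the empirical barycenter by the optimal factor $1-1/d$.

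\appendix

\section{Sampling estimates}
\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
By (A), $\PP\{|X|>r\}=O(r^{-2})$ and $f$ is bounded. The first two conditions in (i) thus fail with probabilities $O(n^{-3})$ and $O(n^{2-d})$. The third follows from the law of large numbers. Part (ii) follows from the Glivenko--Cantelli theorem for the Vapnik--Chervonenkis class \eqref{eq:bad}.

For (iii), we first show that, with probability tending to one,
\begin{equation}
\label{eq:balls}
 n^{-1}\#\{i:|X_i-\mu|\le h\}\le K\bigl(h^d+n^{-1}\log n\bigr)\qquad\text{for all }\mu,\ h.
\end{equation}
After changing $K$, it suffices to treat dyadic $h\in[1/n,1]$ and centers in a grid of mesh $1/n$ inside $\{|x|\le2n^2\}$. There are polynomially many such balls. Each count is binomial with mean $O(nh^d)$, so Chernoff's inequality and a union bound give \eqref{eq:balls}.

Every point with $i\ne j(\mu)$ is at distance at least $1/(2n)$ from $\mu$. The first average in (iii) is therefore at most
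\[
 K\int_0^{\log 2n}2z\bigl(e^{-dz}+n^{-1}\log n\bigr)\,\mathrm dz=O(1).
\]
The second is at most
\[
 K\sum_{l\ge0}4^{-l}\bigl(\min\{1,(2^lh)^d\}+n^{-1}\log n\bigr)=O\bigl(h^2+n^{-1}\log n\bigr),
\]
because $d\ge3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Let $g\in\{\psi,\varphi,\chi\}$, and put $G_\xi=(\omega_ng)(X-\mu,T,C)$. The derivative bounds in Section~\ref{sec:population} give, uniformly on $\Theta$,
\[
 |G_\xi|\le K\log^2n,\qquad|\nabla_\xi G_\xi|\le Kn^3\log^2n,\qquad\EE|\nabla_\xi G_\xi|^2+\EE G_\xi^2\le K.
\]
The last bound uses the local integrability of $(1+\log^4|\delta|)/|\delta|^2$ for $d\ge3$. Condition (A) also gives $|\EE G_\xi-\bar g(\xi)|=O(n^{-2})$.

Since $\Theta$ is convex, $\EE(G_\xi-G_{\xi^\circ})^2\le K|\xi-\xi^\circ|^2$. Apply Bernstein's inequality to these increments on an $n^{-5}$-net of $\Theta$, which has polynomially many points. Extend the bound to all of $\Theta$ by the pointwise gradient estimate. With probability tending to one,
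\[
 \bigl|(g_n-\bar g)(\xi)-(g_n-\bar g)(\xi^\circ)\bigr|\le K\Bigl(|\xi-\xi^\circ|\sqrt{\frac{\log n}n}+\frac{\log^3n}n\Bigr),\qquad\xi\in\Theta.
\]
This handles $\psi_n$ and $\chi_n$.

Put $e_n=\varphi_n-\bar\varphi$. The last display and Chebyshev's inequality at $\xi^\circ$ give $\sup_\Theta|e_n|=O(\sqrt{\log n/n})$ with probability tending to one. In particular, $\varphi_n$ is bounded. Write $\varphi_n^2-\bar\varphi^2=e_n(2\bar\varphi+e_n)$. The increment of this function between $\xi^\circ$ and $\xi$ is at most
\[
 K|e_n(\xi)-e_n(\xi^\circ)|+K|\xi-\xi^\circ|\sup_\Theta|e_n|
\]
in absolute value, which obeys the required bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{afsari}
B.~Afsari, Riemannian $L^p$ center of mass: existence, uniqueness, and convexity, \emph{Proc. Amer. Math. Soc.} 139 (2011), 655--673.

\bibitem{anderson}
T.~W.~Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

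\bibitem{bhatia}
R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{bbs}
Y.~Boukhateb, V.-E.~Brunel and A.~J.~Stromme, Geometry and barycenters in large CAT$(\kappa)$ spaces, arXiv:2610.17909, 2026.

\bibitem{cortes}
B.~Cort\'es Oyarce and M.~Petrache, Sectional curvature of the Fisher--Rao metric: Gaussian models, exponential families and Gaussian mixtures, arXiv:2612.04621, 2026.

\bibitem{eltzner}
B.~Eltzner and S.~F.~Huckemann, A smeary central limit theorem for manifolds with application to high-dimensional spheres, \emph{Ann. Statist.} 47 (2019), 3360--3381.

\bibitem{eriksen}
P.~S.~Eriksen, Geodesics connected with the Fisher metric on the multivariate normal manifold, in \emph{Geometrization of Statistical Theory} (Lancaster, 1987), 225--229.

\bibitem{ghatak}
G.~Ghatak, Poisson-sampled Fr\'echet means on Gaussian information manifolds, arXiv:2508.17382.

\bibitem{lytchak}
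S.~F.~Huckemann and A.~Lytchak, Dense uniqueness and dense nonuniqueness of Fr\'echet means, arXiv:2610.11946, 2026.

\bibitem{kobayashi}
S.~Kobayashi, Geodesics of multivariate normal distributions and a Toda lattice type Lax pair, arXiv:2304.12575, 2023.

\bibitem{legouic}
T.~Le Gouic, Q.~Paris, P.~Rigollet and A.~J.~Stromme, Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space, \emph{J. Eur. Math. Soc.} 25 (2023), 2229--2250.

\bibitem{nielsen}
F.~Nielsen, Fisher--Rao distance and pullback SPD cone distances between multivariate normal distributions, arXiv:2307.10644, 2023.

\bibitem{pinele}
J.~Pinele, J.~E.~Strapasson and S.~I.~R.~Costa, The Fisher--Rao distance between multivariate normal distributions: special cases, bounds and applications, \emph{Entropy} 22 (2020), 404.

\bibitem{schoetz}
C.~Sch\"otz, Weighted power Fr\'echet means in metric spaces with curvature bounded above, arXiv:2610.00501, 2026.

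\bibitem{skovgaard}
L.~T.~Skovgaard, A Riemannian geometry of the multivariate normal model, \emph{Scand. J. Statist.} 11 (1984), 211--223.

\bibitem{sturm}
K.-T.~Sturm, Probability measures on metric spaces of nonpositive curvature, \emph{Contemp. Math.} 338 (2003), 357--390.

\bibitem{tyler}
D.~E.~Tyler, A distribution-free $M$-estimator of multivariate scatter, \emph{Ann. Statist.} 15 (1987), 234--251.

\end{thebibliography}

\end{document}
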